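\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assm}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\ex}[1]{\mathbf e^{#1}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf\Large On the Least Oscillation in Adaptive Control:\\ Transients, Robustness, and Closed-loop Reference Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive controllers tend to oscillate more as they are tuned to track more closely, and Closed-loop Reference Models (CRMs) are a common remedy. This paper determines how much oscillation is unavoidable, measured by the total variation of the controller gains over $[0,\infty)$. We consider linear plants with accessible states, invertible input gain, and matched parameters in a known compact convex set. For any $\epsilon>0$ and $0<\alpha<1$ we construct a CRM-adaptive controller whose tracking error, normalized by the initial state, never exceeds $\epsilon+C\delta^\alpha$. Here $\delta$ is the unknown size of the noise, input delay and unmodeled dynamics, and may take any value up to a margin that is independent of $\epsilon$. No excitation is needed. The total variation is bounded independently of $\epsilon$ when $\delta=0$ and is $O(\log\log(1/\epsilon))$ otherwise. This order is shown to be optimal among all causal controllers, as one case of a two-sided bound for general accuracy specifications. The $\log\log$ law extends to output feedback of minimum-phase plants of any relative degree $n^*$ that start at rest, for $\alpha<1/n^*$. In contrast, on a scalar unstable plant, the usual CRM with a large constant feedback gain $\ell$ has a global time-delay margin of order $1/|\ell|$, and at a fixed margin its total variation is at least of order $1/\epsilon$.
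\end{abstract}

\section{Introduction}

Raising the adaptation gain of a model reference adaptive controller shrinks the tracking error and makes the gains and the control input ring. A designer wants three things at once: close tracking from the first instant, gains that settle without oscillating, and tolerance of delay, noise and unmodeled dynamics. It is natural to ask whether these goals really conflict, or whether the conflict belongs only to the familiar adaptive laws. This paper answers the question with matching upper and lower bounds.

Classical adaptive control uses an Open-loop Reference Model (ORM) \cite{annbook,ioabook}. A Closed-loop Reference Model (CRM) is driven in addition by the model following error, through a gain $\ell$, and this damps the adaptation \cite{lee97,ste10,yuc13}. Gibson, Annaswamy and Lavretsky \cite{gib13} quantified the effect by upper bounds on the L-2 norms of the parameter derivatives. They showed that the CRM can peak away from the ORM, and they limited the peaking by tying $\ell$ to the adaptation gain. They left robustness open, expecting that the time-delay margins known for ORMs with projection \cite{mat12} would carry over. The ORM theory was later developed further in \cite{hus17}, and an improvement of delay tolerance with $|\ell|$ was reported in \cite{ste12}.

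Arbitrarily good transients can also be obtained by high-gain, switching or periodic designs \cite{mil91,dat94,mil03}. The $\mathcal L_1$ architecture \cite{cao06} keeps a delay margin under fast adaptation, but it tracks a filtered reference system whose distance from the ORM is set by the filter bandwidth. Bursting gives lower bounds on performance for classes of estimators \cite{tsa97}. The results closest to ours in limiting the motion of the estimates are the event-triggered identifier of \cite{kar16} and the model chasing of \cite{ho21}. The latter works in discrete time, bounds the path length of the estimates, and deduces a bound on the number of steps at which a specification fails. To our knowledge, no earlier result bounds the oscillation of every controller from below in terms of its transient accuracy, or attains such a bound with a robustness margin independent of the accuracy.

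We first show that constant gains do not resolve the conflict. For a scalar unstable plant used in \cite{gib13}, the CRM does have a global delay margin, but it is of order $1/|\ell|$ for every adaptation gain. At a fixed margin, a tracking error $\epsilon$ then costs a total variation of order at least $1/\epsilon$, even on the ideal plant.

The main result, Theorem~\ref{thm:main}, gives the true cost for multivariable plants with accessible states, invertible input gain, and matched parameters in a known compact convex set. Suppose that the tracking error must stay below $\psi(\delta)$ under perturbations of each size $\delta\le\delta^*$, where $\psi$ is positive, nondecreasing, and at least a fixed multiple of $\delta\log^2\delta$. Then the least worst-case total variation is, up to constants, \emph{the number of times that $\psi$ must be iterated to get from $0$ to $\delta$}. The lower bound holds for all causal controllers. The upper bound is attained by a finite-dimensional CRM-adaptive system that does not know $\delta$, and the margin $\delta^*$ is independent of $\psi$. For $\psi(\delta)=\epsilon+C\delta^\alpha$ the cost is $O(1)$ on the ideal plant and of exact order $\log\log(1/\epsilon)$ for each fixed $\delta>0$.

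Several ingredients of the design are known. Least squares with covariance resetting, and the trace argument for its convergence, are classical \cite{ioabook}. Injecting the parameter derivative through a filtered regressor comes from adaptive observers \cite{zha02}. Discarding uninformative data appears in \cite{fog82,ces09}, and restarting with a larger tolerance is the doubling trick \cite{cesbook}. The contribution here is a combination that controls the error with respect to the ORM at all times, together with the proof that it cannot be improved.

Section~II treats constant-gain CRMs for a scalar plant. Section~III analyzes one stage of the new adaptive law. Section~IV contains the states accessible design and the main result, and Section~V treats output feedback. Throughout, $|\cdot|$ is the Euclidean or induced norm, $|\cdot|_F$ is the Frobenius norm, $\|v\|_t=\sup_{[0,t]}|v|$, and $\TV(v)$ is the total variation of $v$ on $[0,\infty)$. The reference input $r$ is measurable and scaled so that $|r|\le1$. The constant $C$ may change from line to line.

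\section{Constant-Gain CRMs for Scalar Plants}

Consider the plant of \cite[Table II]{gib13} with an input delay $\tau\ge0$,
\begin{equation}\label{eq:scalar}
\dot x_p=x_p+u(t-\tau),\qquad u=\theta x_p+kr,
\end{equation}
where $u=0$ for $t<0$. With $e=x_p-x_m$, $\bar\theta=(\theta,k)$ and $\phi=(x_p,r)$, the CRM and the update law are
\begin{equation}\label{eq:crm}
\dot x_m=-x_m+r-\ell e,\qquad \dot{\bar\theta}=\operatorname{Proj}(-\gamma e\phi),\qquad \bar\theta(0)=0 .
\end{equation}
Here $\gamma>0$ and $\ell\le0$, and we put $\kappa=1+|\ell|$. The ORM $x_m^o$ is the model with $\ell=0$, and both models start at $x_p(0)$.

The projection keeps each coordinate in $[-5,5]$ by multiplying its update by a factor in $[0,1]$. The factor is $1$ unless the coordinate exceeds $4.9$ in magnitude and the update points outward. This covers both smooth and discontinuous projections. The ideal gains are $(-2,1)$, and a tilde denotes the deviation from them.

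\subsection{Oscillation}

\begin{thm}\label{thm:osc}
Let $\tau=0$, $r=0$ and $x_p(0)=1$ in \eqref{eq:scalar}--\eqref{eq:crm}. If $\sup_t|x_p-x_m^o|\le\epsilon<1/3$, then
\[
\TV(\theta)\ge\frac1{750\,\kappa\epsilon}-1 .
\]
\end{thm}
\begin{proof}
While the projection is inactive,
\[
\dot x_p=(\tilde\theta-1)x_p,\qquad \dot e=-\kappa e+\tilde\theta x_p,\qquad \dot{\tilde\theta}=-\gamma ex_p .
\]
The function $U=\gamma e^2+\tilde\theta^2$ satisfies $U(0)=4$ and $-2\kappa U\le\dot U\le0$. Hence $|\tilde\theta|\le2$, the projection is never active, and $\ex{-3}\le x_p\le3$ on $[0,1]$.

The difference $x_m-x_m^o$ is the response of $|\ell|/(s+\kappa)$ to $x_p-x_m^o$. Thus $|e|\le2\epsilon$, and $|\dot\theta|\le6\gamma\epsilon$ on $[0,1]$. It follows that $\tilde\theta\ge1$ up to time $t'=\min\{1,1/(6\gamma\epsilon)\}$, so that
\[
\epsilon\ge x_p(t')-x_m^o(t')\ge\ex{-t'}(\ex{t'}-1)\ge t'/3 .
\]
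Therefore $t'<1$ and $\sqrt\gamma\ge1/(5\epsilon)$.

We now integrate the identity
\[
2\gamma e^2x_p=Ux_p-\kappa e\tilde\theta-\tfrac d{dt}(e\tilde\theta)
\]
over $[0,1/\kappa]$. On this interval $Ux_p\ge4\ex{-5}$, $|e\tilde\theta|\le2/\sqrt\gamma$, and $\gamma e^2x_p=|e||\dot\theta|\le2|\dot\theta|/\sqrt\gamma$. This gives $\TV(\theta)\ge\ex{-5}\sqrt\gamma/\kappa-1$, and the claim follows.
\end{proof}

\begin{rem}
The same calculation shows that, whatever the update law, $\tilde\theta$ must fall from $2$ to $1$ within time $3\epsilon$. Hence $\int\dot\theta^2\ge1/(3\epsilon)$ even if $\theta$ is monotone. Total variation separates one fast correction from ringing, since it bounds the number of swings of any given size. This is why we use it in place of the L-2 norm.
\end{rem}

\subsection{Time-delay margin}

By Theorem~\ref{thm:osc}, accuracy without oscillation requires a large $|\ell|$. The next theorem gives the price.

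\begin{thm}\label{thm:delay}
For every $\gamma>0$ the system \eqref{eq:scalar}--\eqref{eq:crm} has the following properties.
\begin{itemize}
\item[(i)] If $\tau\le1/(200\kappa)$, every solution is bounded.
\item[(ii)] If $100/\kappa\le\tau\le1/200$, $r=0$ and $x_p(0)$ is large enough, then $x_p(t)\ge x_p(0)\ex{t/4-1}$ for all $t\ge0$.
\end{itemize}
\end{thm}
\begin{proof}
(i) In the spirit of \cite{art82}, put $w=\int_{t-\tau}^tu$ and $z=e+w$, so that $\dot z=-\kappa e+\tilde{\bar\theta}^T\phi$. Fix $T$ and let $X=1+\|x_p\|_T$. On $[0,T]$ we have $|w|\le5\tau X$, $|\tilde{\bar\theta}^T\phi|\le7X$ and $|\tilde{\bar\theta}|^2\le85$. For $V=z^2+|\tilde{\bar\theta}|^2/\gamma$,
\[
\dot V\le-2\kappa ze+2w\tilde{\bar\theta}^T\phi\le-\kappa V+85\kappa/\gamma+(25\kappa\tau^2+70\tau)X^2 .
\]
Since $V(0)=5/\gamma$, this gives $\|e\|_T\le\sqrt{85/\gamma}+(10\tau+\sqrt{70\tau/\kappa})X$. By \eqref{eq:crm},
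\[
X\le2+|x_p(0)|+\kappa\|e\|_T\le2+|x_p(0)|+\kappa\sqrt{85/\gamma}+\tfrac23X .
\]
Thus $X$ and $\|e\|_T$ are bounded independently of $T$.

(ii) Let $a=\dot x_p/x_p=1+\theta(t-\tau)q$, where $q=x_p(t-\tau)/x_p(t)$. For $t<\tau$ we set $\theta(t-\tau)=0$ and $q=1$. As long as $|a|\le7$ we have $|q-1|\le\ex{7\tau}-1\le0.036$, which in turn gives $|a|<7$. Both bounds therefore hold for all time, and $x_p>0$. The ratio $E=e/x_p$ satisfies
\[
\dot E=(a+1)-(\kappa+a)E,\qquad \dot\theta=\operatorname{Proj}(-\gamma x_p^2E).
\]
Since $\kappa/2\le\kappa+a\le2\kappa$, we have $|E|\le16/\kappa$ and $|\dot E|\le40$. Let $h=1/(100\kappa)$, and take $x_p(0)$ so large that
\begin{equation}\label{eq:large}
\frac{\gamma x_p(0)^2}{4\kappa}\int_0^h(1-\ex{-2\kappa t})\,dt\ge10 .
\end{equation}

We construct times $0=t_0<t_1<\cdots$ such that, with $\varsigma=(-1)^j$,
\begin{equation}\label{eq:ind}
E(t_j)=0,\qquad \varsigma(a+1)\ge2\ \text{ on }[t_j,t_j+\tau],\qquad x_p(t)\ge x_p(0)\ex{t/4-11\tau}\ \text{ on }[0,t_j].
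\end{equation}
This holds for $j=0$. Assume it for $j$. Then $\varsigma E\ge(1-\ex{-2\kappa(t-t_j)})/\kappa$ on $[t_j,t_j+\tau]$. Because $40h<1/(2\kappa)$, the next zero $t_{j+1}$ of $E$ comes after $t_j+\tau+h$. On $[t_j,t_j+h]$ we have $x_p\ge x_p(0)/2$, so \eqref{eq:large} gives $\varsigma\theta\le-4.9$ on $[t_j+h,t_{j+1}]$. Consequently
\[
\varsigma(a+1)\le2-4.9\cdot0.964\le-2\qquad\text{on }[t_j+h+\tau,\ t_{j+1}+\tau].
\]
This shows that $t_{j+1}\le t_j+\tau+9/\kappa$, and it proves the second condition in \eqref{eq:ind} for $j+1$. We also obtain
\[
\Big|\int_{t_j}^{t_{j+1}}\theta\,dt+5\varsigma\tau\Big|\le10h+0.1\tau+45/\kappa\le0.56\tau .
\]
The terms $5\varsigma\tau$ alternate in sign, so $\int_0^t\theta\ge-0.56t-11\tau$ for $t\le t_{j+1}$. Therefore
\[
\log\frac{x_p(t)}{x_p(0)}\ge(1-0.56-5\cdot0.036)t-11\tau\ge\frac t4-11\tau ,
\]
which completes the induction. Since $t_j\ge j\tau$, the claim follows.
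\end{proof}

\begin{cor}\label{cor:const}
Fix $0<\tau_0\le1/200$. Suppose that $\gamma$ and $\ell$ make all solutions bounded when $\tau=\tau_0$, and achieve the accuracy $\epsilon$ of Theorem~\ref{thm:osc} when $\tau=0$. Then that delay-free trajectory has $\TV(\theta)\ge\tau_0/(75000\,\epsilon)-1$.
\end{cor}
\begin{proof}
Theorem~\ref{thm:delay}(ii) forces $\kappa<100/\tau_0$. Now apply Theorem~\ref{thm:osc}.
\end{proof}

\section{Bounded Oscillation with Least-Squares CRMs}

The instability above needs the feedback gain to remain large forever. We now build a CRM whose gain is large only while something is being learned. The controller will run in stages, and this section studies a single stage.

\subsection{The adaptive law}

Fix a Hurwitz matrix $A_m\in\R^{n\times n}$, a compact convex set $\K\subset\R^p$, and numbers $a,R>0$. All constants in this section depend only on these data. Write
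\[
(Hv)(t)=\int_0^t\ex{A_m(t-t')}v(t')\,dt',\qquad f(\rho)=\rho\,|\log\rho|^{1/2}.
\]
Let $\K'=\{\theta:\dist(\theta,\K)<2a\}$, let $D$ be its diameter, and let $\Pi$ be the nearest-point map onto $\K$. On $\K'$ define
\[
g(\theta)=\frac{\theta-\Pi\theta}{2aD},\qquad \beta(\theta)=\frac{(\dist(\theta,\K)-a)_+}{2a-\dist(\theta,\K)} .
\]

A \emph{stage} with level $0<\rho\le1/3$ and scale $\mu\ge1$ starts at a time $t_0$ from some $\theta(t_0)\in\K'$. It is driven by a continuous signal $z(t)\in\R^n$ and a measurable regressor $\Phi(t)\in\R^{n\times p}$:
\begin{equation}\label{eq:stage}
\begin{aligned}
\dot\Omega&=A_m\Omega+\Phi, & \Omega(t_0)&=0,\\
\dot z_m&=A_mz_m+\Omega\dot\theta, & z_m(t_0)&=z(t_0),\\
\dot\theta&=P(\gamma\Omega^Te-\beta g), & e&=z-z_m,\\
\dot P&=-P(\gamma\Omega^T\Omega+\beta gg^T)P,\qquad & P(t_0)&=I,\\
\dot q&=\gamma|e|^2+\beta, & q(t_0)&=0 .
\end{aligned}
\end{equation}
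The terms in $\beta$ replace projection by treating the constraint as an extra measurement. In a \emph{full} stage $\gamma=\mu^{-2}\rho^{-3}$. In a \emph{selective} stage
\[
\gamma=\mu^{-2}\rho^{-3}\min\Big\{1,\Big(\frac\lambda{\mu\rho}-1\Big)_+\Big\},\qquad \lambda=|\Omega P^{1/2}|_F .
\]
The stage ends at the first time that
\begin{equation}\label{eq:end}
q=\bar q\triangleq 2D(D^2+2)/a\qquad\text{or}\qquad |e|=C_0\mu\rho .
\end{equation}
Here $C_0=C_1\sqrt{D^2+1}+2$, and $C_1$ is the constant in \eqref{eq:lam} below, which depends only on $A_m$ and $R$.

\subsection{Bounds on oscillation and peaking}

The first lemma assumes no relation between $z$ and $\Phi$. It therefore also applies to stages that are misled by noise.

\begin{lem}\label{lem:stage}
Suppose that $|\Phi|_F\le R\mu$ during a stage of either type. On bounded time intervals, $\theta$ stays in a compact subset of $\K'$ and $P^{-1}$ is bounded. Throughout the stage,
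\begin{align}
&\int_{t_0}^t|\dot\theta|\le\sqrt{p\bar q},\label{eq:tv}\\
&\lambda\le C_1\mu\rho,\label{eq:lam}\\
&|z_m(t)-\ex{A_m(t-t_0)}z(t_0)|+|e(t)|\le C\mu f(\rho).\label{eq:drift}
\end{align}
\end{lem}
\begin{proof}
We have $|\Omega|_F+|\dot\Omega|_F\le C\mu$ and $|g|\le1/D$. Put
\[
Y=\begin{bmatrix}\sqrt\gamma\,\Omega\\ \sqrt\beta\,g^T\end{bmatrix},\qquad v=\begin{bmatrix}\sqrt\gamma\,e\\-\sqrt\beta\end{bmatrix}.
\]
Then $\dot\theta=PY^Tv$, $\dot q=|v|^2$, and
\begin{equation}\label{eq:ids}
\tfrac d{dt}P^{-1}=Y^TY,\qquad \tfrac d{dt}\tr P=-|PY^T|_F^2,\qquad \tfrac d{dt}\log\det P^{-1}=|P^{1/2}Y^T|_F^2\ge\gamma\lambda^2 .
\end{equation}
For times $t_1\le t_2$ in the stage, the first identity and $\int\beta\le\bar q$ give
\begin{equation}\label{eq:M}
I\le P^{-1}(t_1)\le P^{-1}(t_2)\le P^{-1}(t_1)+\Big(\frac{\bar q}{D^2}+C\mu^2\int_{t_1}^{t_2}\gamma\Big)I .
\end{equation}
On a bounded interval we thus have $P\ge p_0I$ for some $p_0>0$. The derivative of $\frac12\dist(\theta,\K)^2$ is $2aD\,g^T\dot\theta$. This is at most a bounded term minus $2aD\,p_0\beta|g|^2$, so it is negative near the boundary of $\K'$. The first assertion follows.

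The second identity in \eqref{eq:ids} gives $\int|PY^T|_F^2\le p$, and \eqref{eq:tv} follows from the Cauchy--Schwarz inequality.

Next,
\[
\tfrac d{dt}\lambda^2\le2|\dot\Omega|_F\lambda-\gamma|\Omega P\Omega^T|_F^2\le C\mu\lambda-\gamma\lambda^4/n .
\]
At $\lambda=C_1\mu\rho$ with $C_1\ge2$, the right side equals $C_1\mu^2\rho(C-C_1^3/n)$, which is negative for large $C_1$. Since $\lambda(t_0)=0$, this proves \eqref{eq:lam}.

Finally, let $t_2-t_1\le1$. By \eqref{eq:M}, $P^{-1}(t_2)\le C\rho^{-3}P^{-1}(t_1)$, so $\log\det P^{-1}$ grows by at most $C|\log\rho|$ on $[t_1,t_2]$. The third identity in \eqref{eq:ids} now gives
\[
\int_{t_1}^{t_2}|\Omega\dot\theta|\le\int_{t_1}^{t_2}\lambda\,|P^{1/2}Y^T|_F\,|v|\le C\mu f(\rho).
\]
Summing over unit intervals against the decaying kernel $\ex{A_mt}$ bounds the first term of \eqref{eq:drift}. The second term is bounded by \eqref{eq:end}.
\end{proof}

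\subsection{Tolerance to perturbations}

\begin{lem}\label{lem:last}
There is a constant $c_0>0$ with the following property. Suppose that during a stage $|\Phi|_F\le R\mu$ and
\begin{equation}\label{eq:model}
z=-H[\Phi\tilde\theta]+\zeta,\qquad \tilde\theta=\theta-\theta^*,\qquad \theta^*\in\K .
\end{equation}
If the stage is selective and $|\zeta|\le c_0\mu\rho|\log\rho|^{-1/2}$, or if it is full and $\zeta=0$, then the stage never ends.
\end{lem}
\begin{proof}
By \eqref{eq:stage} and \eqref{eq:model}, the signal $e+\Omega\tilde\theta-\zeta$ solves the homogeneous equation with matrix $A_m$. Hence
\begin{equation}\label{eq:err}
e=-\Omega\tilde\theta+\eta,\qquad \eta(t)=\zeta(t)-\ex{A_m(t-t_0)}\zeta(t_0).
\end{equation}

We claim that $\int\gamma|\eta|^2\le1$ and $|\eta|\le\mu\rho$. This is clear if $\zeta=0$. In a selective stage let $\Gamma=\mu^2\rho^2\int_{t_0}^t\gamma$. Since $\gamma$ vanishes unless $\lambda>\mu\rho$, \eqref{eq:ids} and \eqref{eq:M} give
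\begin{equation}\label{eq:info}
\Gamma\le\int_{t_0}^t\gamma\lambda^2\le\log\det P^{-1}\le p\log(C\rho^{-2})+p\log(1+\Gamma).
\end{equation}
Thus $\Gamma\le C|\log\rho|$ however long the stage lasts, and the claim holds for small $c_0$.

Let $V=\tilde\theta^TP^{-1}\tilde\theta$ and $w=g^T\tilde\theta$. By convexity, $(\theta-\Pi\theta)^T\tilde\theta\ge\dist(\theta,\K)^2$. Therefore $a/(2D)\le w\le1$ whenever $\beta>0$. Using \eqref{eq:err},
\[
\dot V=\gamma(|\eta|^2-|e|^2)-\beta w(2-w)\le\gamma|\eta|^2-\frac a{2D}\dot q .
\]
It follows that $V+aq/(2D)\le D^2+1$. Hence $q<\bar q$ and $|e|\le\lambda\sqrt V+|\eta|\le(C_0-1)\mu\rho$, so neither condition in \eqref{eq:end} is met.
\end{proof}

\section{Staged CRMs for States Accessible Plants}

Consider the plant, measurement and ORM
\begin{equation}\label{eq:plant}
\dot x_p=(A_m+BW)x_p+B\Lambda u+d,\qquad y=x_p+\nu,\qquad \dot x_m^o=A_mx_m^o+Br,
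\end{equation}
with $x_p\in\R^n$, $u,r\in\R^m$ and $x_m^o(0)=x_p(0)$. The controller sees only $y$ and $r$.

\begin{assm}\label{ass}
The Hurwitz matrix $A_m$ and the full column rank matrix $B$ are known. The unknown vector $\theta^*=\operatorname{vec}[W\ \Lambda]$ lies in a known compact convex set $\K$, at every point of which $\Lambda$ is invertible.
\end{assm}

All constants in this section depend only on $(A_m,B,\K)$ unless stated otherwise.

\begin{defn}\label{def:pert}
A \emph{perturbation} consists of a continuous noise $\nu$ and a causal operator $(x_p,u)\mapsto d$. On each bounded interval the operator acts on bounded measurable signals and is Lipschitz in the supremum norm. The perturbation has \emph{size $(\delta,b)$} if, for all signals and all $t$,
\[
|\nu(t)|\le\delta+b,\qquad |(Hd)(t)|\le\delta\,(1+\|x_p\|_t+\|u\|_t)+b .
\]
It has \emph{size $\delta$} if this holds with $b=0$.
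\end{defn}

\begin{rem}
An input delay $\tau$, with $u=0$ for $t<0$, gives $d=-\dot w$ with $w=B\Lambda\int_{t-\tau}^tu$. Since $H\dot w=w+A_mHw$, it has size $C\tau$. In the same way a stable rational actuator $G_a(\tau s)$ with $G_a(0)=I$ has size $O(\tau)$. Bounded disturbances, matched or not, are also included.
\end{rem}

For a control law written as $u=\Theta(t)y+K(t)r$, we put $G=[\Theta\ K]$ and measure oscillation by
\[
J=|G(0)|+\TV(G).
\]

\subsection{The controller}

Choose $a$ so that $\Lambda$ is invertible on the closure of $\K'$. With $\theta=\operatorname{vec}[\hat W\ \hat\Lambda]$ and $\theta(0)\in\K$, let
\begin{equation}\label{eq:u}
u=\hat\Lambda^{-1}(r-\hat Wy),\qquad \Phi=[y^T\ u^T]\otimes B,\qquad z=y-\bar x,
\end{equation}
where $\bar x$ is the ORM started at $y(0)$. Then $\Phi\theta=Br$ and $\Phi\theta^*=B(Wy+\Lambda u)$. The signal $x_m=\bar x+z_m$ satisfies
\[
\dot x_m=A_mx_m+Br+\gamma\Omega P\Omega^T(y-x_m)-\beta\Omega Pg ,
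\]
so it is a CRM with the time-varying feedback gain $\gamma\Omega P\Omega^T$.

The \emph{staged CRM} runs stages $k=0,1,2,\dots$ in succession, keeping $\theta$ continuous. Stage $0$ is full and the others are selective. Given a constant $\bar\rho\le1/3$, the levels may be any sequence with
\begin{equation}\label{eq:levels}
0<\rho_0=\rho_1\le\bar\rho,\qquad \min\{2\rho_k,\bar\rho\}\le\rho_{k+1}\le\bar\rho\quad(k\ge1).
\end{equation}
The scales start at $\mu_0=1+|y(0)|$. We set $\mu_{k+1}=2\mu_k$ if $k\ge1$ and $\rho_k=\bar\rho$, and $\mu_{k+1}=\mu_k$ otherwise.

\subsection{Stability and transient performance}

\begin{thm}\label{thm:staged}
Under Assumption~\ref{ass} there are constants $\bar\rho$ and $0<c_1\le1\le C_2$ as follows. Put $\sigma(\rho)=c_1\rho|\log\rho|^{-1/2}$ and $\delta^*=\sigma(\bar\rho)$. For all levels \eqref{eq:levels}, all $\theta^*\in\K$, all $x_p(0)$ and all $r$, the staged CRM has these properties.
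\begin{itemize}
\item[(i)] Under a perturbation of size $(\delta^*,b)$, with any $b\ge0$, the solution exists for all time, $J<\infty$, the gains converge, and $|x_p|+|x_m|+|u|\le C(1+|x_p(0)|+b)$.
\item[(ii)] Under a perturbation of size $\delta\le\delta^*$, with $k(\delta)=\min\{k\ge1:\sigma(\rho_k)\ge\delta\}$,
\[
J\le Ck(\delta),\qquad \sup_t\big(|x_p-x_m^o|+|x_m-x_m^o|\big)\le C_2f(\rho_{k(\delta)})\,(1+|x_p(0)|).
\]
\item[(iii)] If $d=0$ and $\nu=0$, then stage $0$ never ends and $x_p-x_m^o\to0$.
\end{itemize}
\end{thm}
\begin{proof}
Choose $R_0$ with $|\bar x|\le R_0\mu_0$. Then choose $R$ so that $|y|\le(R_0+1)\mu$ and $\theta\in\K'$ imply $|\Phi|_F\le R\mu$ for all $\mu\ge1$. This fixes the constants of Section~III. Within a stage the closed loop is a causal, locally Lipschitz equation, so it has a unique local solution.

Suppose that $|y|\le(R_0+1)\mu_j$ in each stage $j$ up to a time $t$ in stage $k$. Since $z(0)=0$, summing \eqref{eq:drift} over the stages gives
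\begin{equation}\label{eq:sum}
|z(t)|+|z_m(t)|\le C\sum_{j\le k}\mu_jf(\rho_j)\le C_3\mu_kf(\rho_k).
\end{equation}
For the last step, note that $f(\rho)/\sqrt\rho$ is increasing on $(0,1/3]$. The terms $\mu_jf(\rho_j)$ therefore never decrease, and they grow by a factor of at least $\sqrt2$ at all but two steps. In particular $C_3$ is independent of $\bar\rho$. Choose $\bar\rho$ with $C_3f(\bar\rho)\le1/2$. Then $|y(t)|\le(R_0+\frac12)\mu_k$. By continuity the supposition holds as long as the solution exists. By Lemma~\ref{lem:stage}, each stage continues until \eqref{eq:end} occurs, or else forever.

From \eqref{eq:plant} and \eqref{eq:u}, the relation \eqref{eq:model} holds with
\[
\zeta=\nu-\ex{A_mt}\nu(0)+H[d-BW\nu].
\]
In stage $k$ we have $\|x_p\|_t+\|u\|_t\le C\mu_k+\delta+b$, so $|\zeta|\le C(\delta\mu_k+b)$ for $\delta\le1$. For small $c_1$, Lemma~\ref{lem:last} shows that a stage $k\ge1$ never ends if
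\begin{equation}\label{eq:stop}
\delta\le\sigma(\rho_k)\qquad\text{and}\qquad b\le\sigma(\rho_k)\mu_k .
\end{equation}

Condition \eqref{eq:stop} holds once $\rho_k=\bar\rho$ and $\mu_k\ge b/\delta^*$. Hence there are finitely many stages, and every scale used is at most $\max\{\mu_0,2b/\delta^*\}$. The map $\theta\mapsto G$ is bounded and Lipschitz on $\K'$, so by \eqref{eq:tv} each stage adds at most $C$ to $J$. This proves (i).

If $b=0$, no stage after $k(\delta)$ is reached, and all scales used equal $\mu_0\le2(1+|x_p(0)|)$. Moreover $|\nu|+|\bar x-x_m^o|\le C\delta\le Cf(\rho_{k(\delta)})$. Thus (ii) follows from \eqref{eq:sum}.

In case (iii) we have $\zeta=0$, so stage $0$ never ends. There $\gamma$ is constant and $q\le\bar q$, so $e\in\mathcal L_2$. The signal $e=-\Omega\tilde\theta$ is uniformly continuous, because $\Omega$ is bounded and Lipschitz and $\theta$ converges. Hence $e\to0$. Since $\Omega\dot\theta\in\mathcal L_1$, we also have $z_m\to0$. Therefore $x_p-x_m^o=z_m+e\to0$.
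\end{proof}

\begin{rem}
Taking $\rho_1$ small makes the tracking error and the peaking of $x_m$ arbitrarily small on the ideal plant. The bound on $J$ for that plant, the bound on $u$, and the delay margin do not change. This should be compared with Corollary~\ref{cor:const}. The CRM gain can still be of order $1/\rho$, but by \eqref{eq:info} its integral over a whole selective stage is only $O(|\log\rho|)$.
\end{rem}

\subsection{The least oscillation for a given accuracy}

We now compare the staged CRM with all other controllers. A \emph{controller} is any deterministic causal map $(y,r)\mapsto u$ such that, for $d=0$ and every continuous $\nu$, the closed loop has a unique solution on each bounded interval, with $u$ bounded and measurable there.

\begin{defn}
Given $C_*\ge2$, an \emph{accuracy profile} is a nondecreasing function $\psi:[0,\delta^*]\to(0,\infty)$ with
\begin{equation}\label{eq:floor}
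\psi(\delta)\ge C_*\,\delta\log^2\delta\qquad(0<\delta\le\delta^*).
\end{equation}
A controller \emph{meets} $\psi$ if $\sup_t|x_p-x_m^o|\le\psi(\delta)(1+|x_p(0)|)$ for all $\theta^*\in\K$, $x_p(0)$ and $r$, all $\delta\le\delta^*$, and all perturbations of size $\delta$. With $\psi^k$ denoting the $k$-fold iterate, put
\[
N_\psi(\delta)=\min\{k\ge1:\psi^k(0)\ge\delta\}.
\]
\end{defn}

The number $N_\psi(\delta)$ is finite because $\psi(\delta)\ge C_*\delta$. We say that $u$ makes $N$ \emph{swings of size $c$} if, for some unit vector $v$ and times $t_0<\dots<t_N$, the increments of $v^Tu(t_k)$ alternate in sign and have magnitude at least $c$. The following theorem is the central result.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass} there are positive constants $\delta^*,C_*,C,c$, depending only on $(A_m,B,\K)$, such that the following hold for every accuracy profile $\psi$.
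\begin{itemize}
\item[(i)] One staged CRM meets $\psi$ and satisfies $J\le CN_\psi(\delta)$ for every $\delta\le\delta^*$ and every perturbation of size $\delta$.
\item[(ii)] Suppose that $\K$ has more than one point. Take any controller that meets $\psi$, and any $\delta\le\delta^*$. There are $\theta^*\in\K$, an initial state with $|x_p(0)|\le1$, a constant $r$, and a noise with $|\nu|\le\delta$ for which, with $d=0$, the input makes at least $N_\psi(\delta)/2-3$ swings of size $c$. Every representation $u=\Theta y+Kr$ of this input has $J\ge c\,(N_\psi(\delta)/2-3)$.
\end{itemize}
\end{thm}
\begin{proof}[Proof of (i)]
Let $\mathcal E=C_2f$ and $\varkappa=C_2/c_1$, and take $C_*\ge2\varkappa^2$. Starting from $\delta_0=0$, define
\[
\rho_k=\max\{\rho\le\bar\rho:\mathcal E(\rho)\le\psi(\delta_{k-1})\},\qquad \delta_k=\sigma(\rho_k)\qquad(k\ge1),
\]
and put $\rho_0=\rho_1$. Since $\delta_k\le\rho_k$,
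\begin{equation}\label{eq:gap}
\mathcal E(\rho_k)=\varkappa\delta_k|\log\rho_k|\le\varkappa\delta_k|\log\delta_k| .
\end{equation}
By \eqref{eq:floor} and \eqref{eq:gap}, $\psi(\delta_k)\ge2\mathcal E(\rho_k)\ge\mathcal E(\min\{2\rho_k,\bar\rho\})$. The levels therefore satisfy \eqref{eq:levels}. For $k=k(\delta)$ we have $\delta_{k-1}\le\delta$, and so $\mathcal E(\rho_k)\le\psi(\delta)$. By Theorem~\ref{thm:staged}(ii) the controller meets $\psi$.

It remains to count stages. If $\delta_{k+2}<\delta^*$, then $\rho_{k+1}$ and $\rho_{k+2}$ are below $\bar\rho$, so their defining inequalities are equalities. Hence
\[
\varkappa\delta_{k+2}|\log\delta_{k+1}|\ge\mathcal E(\rho_{k+2})=\psi(\delta_{k+1})\ge\varkappa^2\delta_{k+1}\log^2\delta_{k+1},
\]
and therefore
\[
\delta_{k+2}\ge\varkappa\delta_{k+1}|\log\delta_{k+1}|\ge\mathcal E(\rho_{k+1})=\psi(\delta_k).
\]
By induction, $\delta_{2j}<\delta$ implies $\psi^j(0)\le\delta_{2j}<\delta$. Thus $k(\delta)\le2N_\psi(\delta)$, and Theorem~\ref{thm:staged}(ii) gives the bound on $J$.
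\end{proof}

\begin{proof}[Proof of (ii)]
The idea is to make the data point to two plants in turn, on successively longer time scales. Each time the controller has responded to one plant, the past is reinterpreted as noise on the other.

Take distinct $\theta_+,\theta_-\in\K$. The matrices $\Lambda_\pm^{-1}[-W_\pm\ I]$ are then distinct. Hence there is a unit vector $(x_0,r_0)$ for which the inputs $u_\pm=\Lambda_\pm^{-1}(r_0-W_\pm x_0)$ satisfy $\Delta=|u_+-u_-|>0$. In every experiment below, $x_p(0)=x_0$, $r=r_0$ and $d=0$.

Consider an experiment with plant $\theta_\pm$ and noise of size $\delta'\le\delta^*$, and put $E=\psi(\delta')\ge\delta'$. Let $x_p'$ be the response of the other plant, from $x_0$, to the same input. We claim that for some constant $C_4\ge1$ and all $t\le1$,
\begin{equation}\label{eq:two}
\Big|\int_0^t(u-u_\pm)\Big|\le C_4(E+t^2),\qquad \max\{|y-x_0|,\,|y-x_p'|\}\le C_4(E+t).
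\end{equation}
Indeed, $|x_p-x_m^o|\le2E$, so $|x_p-x_0|\le C(E+t)$. The first bound follows from the identity
\[
B\Lambda_\pm\int_0^t(u-u_\pm)=(x_p-x_m^o)(t)-\int_0^t\big[A_m(x_p-x_m^o)+BW_\pm(x_p-x_0)\big]
\]
and the full column rank of $B\Lambda_\pm$. In particular $|\int_0^tu|\le C(E+t)$. Integrating by parts in the variation of constants formula gives $|x_p'-x_0|\le C(E+t)$, and the second bound follows.

Let $M=\max\{1,32C_4/\Delta\}$, and require also $C_*\ge2C_4M$. Define
\[
T_0=0,\qquad \varepsilon_1=0,\qquad T_k=M\psi(\varepsilon_k),\qquad \varepsilon_{k+1}=2C_4T_k
\]
for $1\le k\le\bar k=\lfloor N_\psi(\delta)/2\rfloor-1$. We may assume $\bar k\ge2$. Since $2\bar k+1<N_\psi(\delta)$, induction gives
\[
\varepsilon_{k+1}\le C_*\psi^{2k-1}(0)\le\psi^{2k}(0)\le\psi^{2k+1}(0)/C_*\le\delta/C_* .
\]
In particular $T_k\le1/M$. We also have $T_k\ge\varepsilon_k\ge2T_{k-1}$.

Experiment $k$ uses the plant $\theta_+$ for even $k$ and $\theta_-$ for odd $k$, with a noise $\nu_k$ of size $\varepsilon_k$. Set $\nu_1=0$. Given experiment $k$, let $\nu_{k+1}=y-x_p'$ on $[0,T_k]$, and hold it constant afterwards. By \eqref{eq:two}, $|\nu_{k+1}|\le2C_4T_k=\varepsilon_{k+1}$. The triple $(x_p',y,u)$ solves the closed loop of experiment $k+1$ on $[0,T_k]$. By causality and uniqueness, experiments $k$ and $k+1$ have the same $y$ and $u$ there.

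Experiment $\bar k$ therefore has the same $y$ and $u$ as experiment $k$ on $[0,T_k]$, for every $k\le\bar k$. Let $\bar u_k$ be the mean of $u$ over $I_k=[T_{k-1},T_k]$, an interval of length at least $T_k/2$. Applying \eqref{eq:two} to experiment $k$ at both endpoints gives
\[
|\bar u_k-u_\pm|\le4C_4(1/M+T_k)\le\Delta/4 ,
\]
where the sign alternates with $k$. So $u$ makes $\bar k-1\ge N_\psi(\delta)/2-3$ swings of size $\Delta/2$ in the direction $u_+-u_-$.

Finally, write $u=(\Theta x_0+Kr_0)+\Theta(y-x_0)$. The successive differences of the means of the first term over the $I_k$ have total magnitude at most $\TV(G)$. On $I_k$ the second term is at most $J\varepsilon_{k+1}$, and $\sum_{k\le\bar k}\varepsilon_{k+1}\le2\delta/C_*\le1$. Hence
\[
(\bar k-1)\Delta/2\le\sum_{k<\bar k}|\bar u_{k+1}-\bar u_k|\le3J ,
\]
and (ii) holds with $c=\Delta/6$.
\end{proof}

\begin{cor}\label{cor:loglog}
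Let Assumption~\ref{ass} hold, with more than one point in $\K$. Fix $0<\alpha<1$ and a sufficiently large $C_\alpha$, and let $\psi(\delta)=\epsilon+C_\alpha\delta^\alpha$. For each fixed $0<\delta\le\delta^*$, consider the worst case of $J$ over plants, initial states, references and perturbations of size $\delta$. Its infimum over the controllers that meet $\psi$ is of exact order $\log\log(1/\epsilon)$ as $\epsilon\to0$. The staged CRM attains this order, and it has $J\le C$ whenever the perturbation has size at most $\min\{\epsilon,\delta^*\}$.
\end{cor}
\begin{proof}
Condition \eqref{eq:floor} holds for large $C_\alpha\ge1$. For $\epsilon\le v\le\delta^*$ we have $v^\alpha\le\psi(v)\le(C_\alpha+1)v^\alpha$. Hence $-\log\psi^k(0)$ lies between $\alpha^{k-1}\log(1/\epsilon)-O(1)$ and $\alpha^{k-1}\log(1/\epsilon)$, and
\[
N_\psi(\delta)=\frac{\log\log(1/\epsilon)}{\log(1/\alpha)}+O(1).
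\]
For sizes at most $\epsilon$ we have $N_\psi=1$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{rem}
Condition \eqref{eq:floor} is within a factor $\log^2\delta$ of what is feasible at all. For a smooth $w$ with $w(0)=0$, the perturbation $\nu=-w$, $d=\dot w-(A_m+BW)w$ shifts $x_p$ by $w$ and leaves $y$ and $u$ unchanged. No controller can therefore guarantee an error below a fixed multiple of $\delta$.
\end{rem}

\section{Staged CRMs with Output Feedback}

Consider the single-input single-output plant and ORM
\begin{equation}\label{eq:of}
y_p=k_p\frac{Z_p(s)}{R_p(s)}[u+d],\qquad y=y_p+\nu,\qquad y_m^o=F^{n^*}r,\qquad F=\frac1{s+1},
\end{equation}
with all systems at rest at $t=0$.

\begin{assm}\label{ass2}
The polynomials $R_p$ and $Z_p$ are monic, of known degrees $n_p$ and $n_p-n^*$ with $n^*\ge1$. The coefficients of the plant lie in a known compact set $\mathcal P$, on which $k_p>0$ and $Z_p$ is Hurwitz.
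\end{assm}

Perturbations are as in Definition~\ref{def:pert}, with $F$ and $y_p$ in place of $H$ and $x_p$. Let $\omega$ be the usual regressor \cite{annbook}, with entries $F^ju$ for $1\le j<n_p$ and $F^j[y-y(0)]$ for $0\le j<n_p$. For $u=\Theta\omega+Kr$ we define $G$ and $J$ as before.

\begin{thm}\label{thm:of}
Let Assumption~\ref{ass2} hold and let $0<\alpha<1/n^*$. There are $\delta^*>0$ and $C\ge1$, depending only on $\mathcal P$ and $\alpha$, with the following properties.
\begin{itemize}
\item[(i)] For each $0<\epsilon<1$ there is a controller such that, for all plants in $\mathcal P$, all $r$, and all perturbations of size $\delta\le\delta^*$,
\begin{equation}\label{eq:ofspec}
\sup_t|y_p-y_m^o|\le\epsilon+C\delta^\alpha ,
\end{equation}
$|u|\le C$ and $J\le C\log\log(16/\epsilon)$. If $\delta=0$, then $J\le C$.
\item[(ii)] Suppose that $k_p$ is not constant on $\mathcal P$, and fix $0<\delta\le\delta^*$. For small $\epsilon$, every controller that guarantees \eqref{eq:ofspec} for all sizes up to $\delta^*$ makes at least $c\log\log(1/\epsilon)$ swings of size $c$, for some plant in $\mathcal P$ and some noise of size $\delta$. Here $c>0$ depends only on $\mathcal P$ and $\alpha$.
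\end{itemize}
\end{thm}
\begin{proof}
(i) Replacing $y$ by $y-y(0)$, we may assume that $\nu(0)=0$ and $|\nu|\le2\delta$. By division, $(s+1)^{n^*+n_p-1}=QR_p+S$, where $\deg S<n_p$ and $QZ_p$ is monic of degree $n_p-1$. Apply this identity to $F^{n_p}y_p$. For $X=(s+1)^{n^*-1}y_p$ it gives
\[
X=F[w^T\omega+k_pu]+\zeta_0,\qquad \|\zeta_0\|_t\le C(\|Fd\|_t+\delta),
\]
where $\theta^*=(w,k_p)$ lies in a known box $\K$ on which $k_p>0$. Choose $a$ so that $k_p>0$ on the closure of $\K'$. Let $\theta=(\hat w,\hat k_p)$ start in $\K$, and put
\[
u=(r-\hat w^T\omega)/\hat k_p,\qquad \Phi=[\omega^T\ u],\qquad \xi=-F[\Phi\tilde\theta],
\]
so that $X=Fr+\xi+\zeta_0$. We have
\[
y_p=F^{n^*-1}X,\qquad Fu=\frac{R_p}{k_pZ_p(s+1)^{n^*}}X-Fd ,
\]
and these operators are proper and stable, uniformly on $\mathcal P$. As long as $\delta\le1$ and
\begin{equation}\label{eq:boot}
\|\xi\|_t\le1,\qquad \|Fd\|_t\le1,
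\end{equation}
it follows that $|\Phi|\le R$ for a constant $R$. Consequently $|\dot\xi|\le C$ and $\|Fd\|_t\le C\delta$.

Run selective stages $k=1,2,\dots$ with $A_m=-1$, $\mu=1$ and levels \eqref{eq:levels}. Stage $k$ is driven by
\[
z_k=\Big(\frac{s+1}{h_ks+1}\Big)^{n^*-1}[y-y_m^o],\qquad h_k=c_2\rho_k|\log\rho_k|^{-1/2}.
\]
These finitely many filters all run from $t=0$. Since $z_k$ is the sum of $(h_ks+1)^{1-n^*}[\xi+\zeta_0]$ and the filtered noise, \eqref{eq:boot} implies
\begin{equation}\label{eq:zk}
|z_k-\xi|\le C_5(h_k+\delta h_k^{1-n^*}).
\end{equation}
Take $c_2=\min\{1,c_0/(2C_5)\}$. By Lemma~\ref{lem:last}, stage $k$ does not end while \eqref{eq:boot} holds if $\delta\le h_k^{n^*}$. Let $\bar h$ and $\bar z$ correspond to the level $\bar\rho$, and put $\delta^*=\bar h^{n^*}$.

For $h\le h'$, the filter $(hs+1)/(h's+1)$ is a convex combination of $1$ and $1/(h's+1)$, so it does not increase $\|\cdot\|_t$. Hence $\|z_k\|_t$ is nonincreasing in $k$, and it dominates $\|y-y_m^o\|_t$. Since $z_1(0)=0$, induction with \eqref{eq:drift} gives, for $t$ in stage $k$,
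\begin{equation}\label{eq:ofsum}
\|y-y_m^o\|_t\le\|\bar z\|_t\le\|z_k\|_t\le C\sum_{j\le k}f(\rho_j)\le C_6f(\rho_k).
\end{equation}
Applying \eqref{eq:zk} to $\bar z$ yields $\|\xi\|_t\le C_6f(\bar\rho)+2C_5\bar h$. For small $\bar\rho$, both quantities in \eqref{eq:boot} are thus at most $1/2$. By continuity and Lemma~\ref{lem:stage}, the solution exists and satisfies \eqref{eq:boot} for all time. In particular $|u|\le R$.

Fix $\vartheta\in(\alpha n^*,1)$ and choose
\[
\rho_1=\min\{\bar\rho,(\epsilon/C_6)^2\},\qquad \rho_{k+1}=\min\{\bar\rho,2\rho_k^\vartheta\}.
\]
The level $\bar\rho$ is reached within $C\log\log(16/\epsilon)$ steps, and only one stage occurs if $\delta=0$. The bounds on $J$ follow from \eqref{eq:tv}. If the last stage is the first, the right side of \eqref{eq:ofsum} is at most $\epsilon$, because $f(\rho)\le\sqrt\rho$. If the last stage is $k\ge2$, then $\delta>h_{k-1}^{n^*}$, and
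\[
f(\rho_k)\le2\rho_{k-1}^\vartheta|\log\rho_{k-1}|^{1/2}\le Ch_{k-1}^{\alpha n^*}\le C\delta^\alpha .
\]
Since $|y-y_p|\le2\delta$, this proves \eqref{eq:ofspec}.

(ii) Let $W_\pm(s)$ be two plants in $\mathcal P$ with high-frequency gains $k_+\ne k_-$, and put $\Delta=|1/k_+-1/k_-|$. Take $r=1$ and $d=0$, and let $\psi(\delta)$ denote the right side of \eqref{eq:ofspec}. Fix a smooth $\varphi\ge0$ with unit integral and support in $(1/2,1)$.

Consider an experiment with plant $W_\pm$ and noise of size $\delta'$, and put $E=\psi(\delta')$. We have $u=W_\pm^{-1}y_m^o+W_\pm^{-1}[y_p-y_m^o]$. The first term is $1/k_\pm+O(t)$. The operator $W_\pm^{-1}$ is a polynomial of degree $n^*$ plus a strictly proper part, so the second term can be integrated by parts against $\varphi$. The other plant responds to $u$ with $y_p'=W_\mp W_\pm^{-1}y_p$, and $W_\mp W_\pm^{-1}$ is proper. For some $C_7\ge2^{n^*}$ and all $T\le1$ we obtain
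\[
\Big|\frac1T\int_0^T\varphi(t/T)u\,dt-\frac1{k_\pm}\Big|\le C_7\Big(\frac E{T^{n^*}}+T\Big),\qquad \|y-y_p'\|_T\le C_7(E+T^{n^*}).
\]
These bounds take the place of \eqref{eq:two}. Let $M=\max\{1,8C_7/\Delta\}$, $\varepsilon_1=0$, $T_k^{n^*}=M\psi(\varepsilon_k)$ and $\varepsilon_{k+1}=2C_7T_k^{n^*}$. Then $T_{k+1}\ge2T_k$. Construct the experiments as in Theorem~\ref{thm:main}(ii), with $\nu_{k+1}=y-y_p'$ on $[0,T_k]$.

While $\varepsilon_{k+1}\le\delta$ and $T_k\le1/M$, the weighted means of $u$ on the disjoint intervals $(T_k/2,T_k)$ lie alternately within $\Delta/4$ of $1/k_-$ and $1/k_+$. As in Corollary~\ref{cor:loglog}, the recursion $\varepsilon_{k+1}=2C_7M\psi(\varepsilon_k)$ satisfies these conditions for $\log\log(1/\epsilon)/\log(1/\alpha)-O(1)$ steps.
\end{proof}

\section{Conclusions}

Most of the oscillation seen under fast adaptation is avoidable. With constant gains and a fixed global delay margin, an error $\epsilon$ on the scalar example costs a total variation of order at least $1/\epsilon$, with or without a CRM. For the states accessible plants considered here, a staged CRM reduces the cost to a constant on the ideal plant, with a margin independent of $\epsilon$. Under perturbations of unknown size some oscillation remains for every controller. Its amount is given by the number of iterates of the accuracy profile, and is of order $\log\log(1/\epsilon)$ for the profiles $\epsilon+C\delta^\alpha$.

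The results concern constant parameters and exact continuous-time implementation, and the universal lower bounds use measurement noise. Profiles between $\delta$ and $\delta\log^2\delta$ remain open. For output feedback we have assumed a plant at rest and $\alpha<1/n^*$, and we have not shown asymptotically exact tracking.

\end{document}
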